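# Replica Shadows as Ordinary Shadows with a Random Phase: A Short Proof of the AFRS Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Powers of a quantum state are central to error mitigation and many-body physics, but are costly to probe one copy at a time. The auxiliary-free replica shadow (AFRS) protocol estimates $\rho^t$ without bias, with essentially the variance bound of a single-copy shadow. Its existing analysis uses a tensor contraction identity and separate multi-copy expansions for the mean and the variance. We prove the full guarantee from one matrix element between product vectors, using the fact that two distinct rearrangements of a word differ in at least two positions. The same lines prove the local version of the theorem. They also give the exact variance, because, conditioned on the eigenvectors occupied by the replicas, AFRS outputs an ordinary shadow and an independent random root of unity.

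---

*Introduction—*Quantities of the form $\operatorname{tr}(O\rho^t)$ underlie spectrum estimation [1], virtual cooling [2] and virtual distillation [3,4]. Two tools are commonly used to measure them. The generalized swap test [1] acts coherently on $t$ copies, while shadow estimation [5] acts on single copies and lets one data set serve many observables. Zhou and Liu [6] combined the two by means of a control qubit. Liu, Li, Yuan, Zhu and Zhou [7] then removed that qubit with the AFRS protocol. Their main theorem states that the AFRS estimator is unbiased and bounds its variance in terms of the single-copy shadow norm.

The proofs in Refs. [6,7] share one plan. A tensor diagram converts a $t$-copy trace into a pseudo-probability for $\rho^t$, which gives the mean. A second $t$-copy calculation gives the second moment. Later work on symmetrized permutation observables [8] treats a different estimator, whose measurement depends on $O$.

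Here we condition on the eigenvector of $\rho$ that each replica occupies. Both calculations then become cases of a single inner product, which is either zero or an ordinary Born probability. The idea that nonconstant strings of eigenvectors cancel by orthogonality is taken from Koczor's analysis of the controlled derangement test [4, Sec. II B]. We apply it to the joint output distribution of AFRS, where it controls the fluctuations as well as the mean.

*Original shadow estimation—*We first derive the two single-copy facts that we need, both from Ref. [5]. The original shadow (OS) protocol draws a unitary $V$ from an ensemble $\mathcal E$ on $\mathcal H_d$. On a state $\sigma$, it returns $\mathbf b=b\in[d]$ with probability $\operatorname{tr}(\sigma P_{V,b})$, where $P_{V,b}=V^\dagger|b\rangle\langle b|V$. Its measurement channel, assumed invertible as usual, and its snapshot are

$$
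\mathcal M(X)=\mathbb E_V\sum_b \operatorname{tr}(XP_{V,b})\,P_{V,b},\qquad \hat\sigma=\mathcal M^{-1}(P_{V,\mathbf b}).
$$

Write $\mathbb E_\sigma$ for the expectation in this experiment. By definition,

$$
\mathbb E_\sigma\,\hat\sigma=\mathcal M^{-1}(\mathcal M(\sigma))=\sigma. \tag{1}
$$

The shadow norm of a Hermitian $O$ is given by $\|O\|_{\mathrm{sh},\mathcal E}^2=\max_\sigma\mathbb E_\sigma[\operatorname{tr}(O\hat\sigma)^2]$. Reference [5] lets $\mathcal M^{-1}$ act on $O$ instead, which is equivalent because $\mathcal M$ is self-adjoint.

Put $O_0=O-\operatorname{tr}(O)\mathbb I/d$. Since $\mathcal M$ preserves the trace, $\operatorname{tr}\hat\sigma=1$, so $\operatorname{tr}(O\hat\sigma)$ and $\operatorname{tr}(O_0\hat\sigma)$ differ by a constant. Hence

$$
\mathbb E_\sigma[\operatorname{tr}(O\hat\sigma)^2]=\operatorname{Var}_\sigma[\operatorname{tr}(O_0\hat\sigma)]+\operatorname{tr}(O\sigma)^2\le\|O_0\|_{\mathrm{sh},\mathcal E}^2+\|O\|_\infty^2. \tag{2}
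$$

*Framework of AFRS—*Let $\tau$ be the cyclic shift of words of length $t$, and let $S_t$ be the corresponding shift of the tensor factors of $\mathcal H_d^{\otimes t}$. Define

$$
Q_b=\frac1t\sum_{i=1}^t|b\rangle\langle b|_i ,
$$

where the $i$th term acts on replica $i$ only. The unitary $S_t$ and the Hermitian operators $Q_b$ commute pairwise, so they have a common orthonormal eigenbasis. Fix any such basis and write

$$
S_t|\psi_x\rangle=f(x)|\psi_x\rangle,\qquad Q_b|\psi_x\rangle=q(b|x)|\psi_x\rangle. \tag{3}
$$

Then $|f(x)|=1$. Also, $q(\cdot|x)$ is a probability distribution, because $Q_b\ge0$ and $\sum_bQ_b=\mathbb I$.

One round of AFRS [7] draws $V\sim\mathcal E$ and measures $(V\rho V^\dagger)^{\otimes t}$ in this basis, with outcome $\mathbf x$. It then draws $\mathbf b\sim q(\cdot|\mathbf x)$ classically and reports

$$
\widehat{\rho^t}=\operatorname{Re}(f(\mathbf x))\,\hat\sigma,\qquad \hat\sigma=\mathcal M^{-1}(P_{V,\mathbf b}). \tag{4}
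$$

To analyze a round, diagonalize $\rho=\sum_jp_j|e_j\rangle\langle e_j|$. The input $\rho^{\otimes t}$ can be prepared by drawing a word $J=(j_1,\dots,j_t)$ with independent letters of law $p$, independently of $V$, and supplying $|e_{j_1}\rangle\otimes\cdots\otimes|e_{j_t}\rangle$. We may therefore condition on $J$, although the experimenter never sees it. Let

$$
\rho_J=\frac1t\sum_{i=1}^t|e_{j_i}\rangle\langle e_{j_i}| .
$$

This is a quantum state, and $\mathbb E\rho_J=\rho$.

**Observation 1.** *For every integer $k\ge0$ and every $b\in[d]$,*

$$
\mathbb E\big[f(\mathbf x)^k\,\mathbf 1\{\mathbf b=b\}\,\big|\,J,V\big]=\mathbf 1\{\tau^kJ=J\}\,\operatorname{tr}(\rho_JP_{V,b}). \tag{5}
$$

The case $k=0$ says that, without its weight, AFRS is OS on $\rho_J$. The case $k=1$ says that, on average, the weight keeps the constant words and erases all others. These two cases yield the main theorem of Ref. [7].

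**Theorem 1.** *For every state $\rho$, every $t\ge1$ and every basis satisfying Eq. (3), the estimator in Eq. (4) obeys $\mathbb E\widehat{\rho^t}=\rho^t$. For every Hermitian $O$, the estimate $\widehat{o_t}=\operatorname{tr}(O\widehat{\rho^t})$ of $\operatorname{tr}(O\rho^t)$ obeys*

$$
\operatorname{Var}(\widehat{o_t})\le\|O_0\|_{\mathrm{sh},\mathcal E}^2+\|O\|_\infty^2. \tag{6}
$$

Both statements are proved in full in Sec. I of the Supplemental Material (SM). The argument saves three steps of the proof in Ref. [7].

(i) No contraction identity for $S_t$ is proved or quoted, and no pseudo-probability is introduced. The power $\rho^t$ appears because $t$ independent letters all equal $j$ with probability $p_j^t$.

(ii) The variance needs no multi-copy calculation of its own. It uses the same matrix element as the mean.

(iii) The local protocol below needs no second derivation.

We retain from Ref. [7] the use of Born's rule in the common eigenbasis, and from Refs. [6,7] the final comparison with a single-copy second moment.

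*Local-AFRS—*For observables on a subsystem $A$, Ref. [7] takes $V=V_A\otimes V_{\bar A}$ with $V_A\sim\mathcal E^{(A)}$, and replaces $|b\rangle\langle b|$ in $Q_b$ by $|b\rangle\langle b|_A\otimes\mathbb I_{\bar A}$. We again allow any basis satisfying Eq. (3). Since $S_t$ factorizes over subsystems, this includes the product of an AFRS basis on $A$ with qubit-wise eigenbases of the shift on $\bar A$. With $\mathcal M_A$ the measurement channel of $\mathcal E^{(A)}$, the estimator is

$$
\widehat{\rho^t_A}=\operatorname{Re}(f(\mathbf x))\,\mathcal M_A^{-1}(P_{V_A,\mathbf b}).
$$

**Theorem 2.** *We have $\mathbb E\widehat{\rho^t_A}=\operatorname{tr}_{\bar A}(\rho^t)$. For every Hermitian $O_A$ with traceless part $O_{A,0}$,*

$$
\operatorname{Var}\big[\operatorname{tr}(O_A\widehat{\rho^t_A})\big]\le\|O_{A,0}\|_{\mathrm{sh},\mathcal E^{(A)}}^2+\|O_A\|_\infty^2 .
$$

This is Theorem 2 of Ref. [7], and it is proved in Sec. II of the SM.

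*Exact output statistics—*The other values of $k$ in Eq. (5) are not needed for either theorem, but they determine the whole distribution of the estimator. Define the linear functional

$$
s_O(X)=\mathbb E_V\sum_b\operatorname{tr}(XP_{V,b})\,\big(\operatorname{tr}[O\mathcal M^{-1}(P_{V,b})]\big)^2 .
$$

On a state, it is the OS second moment in Eq. (2).

**Corollary 1.** *Let $m$ be the least positive integer with $\tau^mJ=J$. Given $J$, the pair $(V,\mathbf b)$ is an OS sample of $\rho_J$, and $f(\mathbf x)$ is an independent, uniformly random $m$th root of unity. Moreover,*

$$
\operatorname{Var}(\widehat{o_t})=\frac{s_O(\rho)+s_O(\eta)}2-\operatorname{tr}(O\rho^t)^2,\qquad
\eta=\begin{cases}\rho^t,&t\text{ odd},\\ \operatorname{tr}(\rho^{t/2})\,\rho^{t/2},&t\text{ even}.\end{cases} \tag{7}
$$

The proof is in Sec. III of the SM. The marginal probability $\Pr(f(\mathbf x)=1\,|\,J)=1/m$ is the acceptance probability of the circle test, found by Kada, Nishimura and Yamakami [9]. The additional point here is that the phase is conditionally independent of the shadow.

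*Discussions—*The AFRS guarantee rests on a mismatch: a shift that changes a word changes at least two letters, while each term of $Q_b$ acts on only one. Neither the explicit measurement basis nor its circuit enters the proof, and no design property of $\mathcal E$ is used. The argument does use a common eigenbasis for the replicas. It therefore does not replace the contraction identity for products of noncommuting states, which lie outside Theorems 1 and 2.

---

# Supplemental Material

## I. Proofs of Observation 1 and Theorem 1

### A. Proof of Observation 1

Given $J$ and $V$, the measured vector is $|\Phi_J\rangle=\bigotimes_iV|e_{j_i}\rangle$. By Born's rule and Eq. (3), the left side of Eq. (5) equals

$$
\sum_x|\langle\psi_x|\Phi_J\rangle|^2\,q(b|x)f(x)^k=\langle\Phi_J|Q_bS_t^k|\Phi_J\rangle=\langle\Phi_J|Q_b|\Phi_{\tau^kJ}\rangle .
$$

If $\tau^kJ=J$, this is $t^{-1}\sum_i|\langle b|V|e_{j_i}\rangle|^2=\operatorname{tr}(\rho_JP_{V,b})$.

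Otherwise $J$ and $\tau^kJ$ are distinct rearrangements of the same letters, so they differ in at least two positions. Each term of $Q_b$ acts as the identity on at least one of these positions. There the two tensor factors are orthogonal, so every term vanishes. ∎

### B. Proof of Theorem 1

*Unbiasedness.* Take the real part of Eq. (5) with $k=1$, multiply by $\mathcal M^{-1}(P_{V,b})$, sum over $b$ and average over $V$. By Eq. (1), this gives $\mathbb E[\widehat{\rho^t}\,|\,J]=\mathbf 1\{\tau J=J\}\rho_J$. The words fixed by $\tau$ are the constant words $(j,\dots,j)$, which have probability $p_j^t$. Thus

$$
\mathbb E\widehat{\rho^t}=\sum_jp_j^t\,|e_j\rangle\langle e_j|=\rho^t .
$$

*Variance.* Equation (5) with $k=0$, averaged over $J$, shows that $(V,\mathbf b)$ is an OS sample of $\rho$. Since $|\operatorname{Re}f(\mathbf x)|\le1$, Eq. (2) gives

$$
\operatorname{Var}(\widehat{o_t})\le\mathbb E\big[\widehat{o_t}^{\,2}\big]\le\mathbb E_\rho[\operatorname{tr}(O\hat\sigma)^2]\le\|O_0\|_{\mathrm{sh},\mathcal E}^2+\|O\|_\infty^2 .\qquad∎
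$$

## II. Proof of Theorem 2

Keep the eigenvectors $|e_j\rangle$ of the full state $\rho$. Each term of the local $Q_b$ still acts on one replica, so Sec. I A applies. The Born probability on the right of Eq. (5) is now

$$
\operatorname{tr}[\rho_J(P_{V_A,b}\otimes\mathbb I_{\bar A})]=\operatorname{tr}[(\operatorname{tr}_{\bar A}\rho_J)P_{V_A,b}].
$$

As in Sec. I B, the case $k=1$ gives the mean $\sum_jp_j^t\operatorname{tr}_{\bar A}|e_j\rangle\langle e_j|=\operatorname{tr}_{\bar A}(\rho^t)$. The case $k=0$ shows that $(V_A,\mathbf b)$ is an OS sample of $\operatorname{tr}_{\bar A}\rho$. The variance bound follows from $|\operatorname{Re}f(\mathbf x)|\le1$ and Eq. (2) on $A$. ∎

## III. Proof of Corollary 1

Write $f=f(\mathbf x)$. Since $S_t^t=\mathbb I$, we have $f^t=1$. Hence $\mathbf 1\{f=\lambda\}=t^{-1}\sum_{k=0}^{t-1}(f/\lambda)^k$ for each $t$th root of unity $\lambda$. The period $m$ divides $t$, and $\tau^kJ=J$ exactly when $m$ divides $k$. Equation (5) therefore gives

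$$
\Pr(f=\lambda,\mathbf b=b\,|\,J,V)=\frac1t\sum_{r=0}^{t/m-1}\lambda^{-mr}\operatorname{tr}(\rho_JP_{V,b})=\frac{\mathbf 1\{\lambda^m=1\}}m\operatorname{tr}(\rho_JP_{V,b}).
$$

The first factor depends on neither $V$ nor $b$, which proves the stated law.

Next, $(\operatorname{Re}f)^2=[1+\operatorname{Re}(f^2)]/2$. The cases $k=0$ and $k=2$ of Eq. (5) yield

$$
\mathbb E\big[\widehat{o_t}^{\,2}\big]=\frac{s_O(\rho)+s_O(\eta)}2,\qquad \eta=\mathbb E\big[\mathbf 1\{\tau^2J=J\}\rho_J\big].
$$

For odd $t$, only constant words are fixed by $\tau^2$, so $\eta=\rho^t$. For even $t$, the fixed words are $(i,j,\dots,i,j)$, with $i=j$ allowed, so

$$
\eta=\sum_{i,j}(p_ip_j)^{t/2}\,\frac{|e_i\rangle\langle e_i|+|e_j\rangle\langle e_j|}2=\operatorname{tr}(\rho^{t/2})\,\rho^{t/2}.
$$

Subtracting the squared mean $\operatorname{tr}(O\rho^t)^2$ gives Eq. (7). ∎
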